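# The Optimal Order of Accuracy of Implicit Rules for Common Fixed Points of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

An implicit step for a nonexpansive mapping $T$ solves $u=tx+(1-t)Tu$, and we call $2/t-1$ its strength. We consider $m\ge2$ nonexpansive mappings of an infinite-dimensional Hilbert space with a common fixed point within distance $R$ of the starting point. For every prescribed order of the steps and all bounds on their strengths, we determine which individual residuals a deterministic method can guarantee, up to factors depending only on $m$. The criterion is the value of a shortest path problem. In particular, the best bound for the largest residual has order $R/(1+h)$, where $h$ is the largest number of disjoint time intervals in each of which every mapping receives total strength at least $h$. For countable families and strengths $k^\alpha$, $0\le\alpha\le1$, we give a strongly convergent viscosity method in which each residual has the optimal worst-case order $n^{-(1+\alpha)/2}$.

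*Mathematics subject classification:* 47H09, 47H05, 47J25, 65J15, 68Q25.

*Key words:* Implicit rule, Common fixed point, Viscosity approximation, Oracle complexity, Equilibrium problem.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. A mapping $T$ is nonexpansive if it is $1$-Lipschitz. Its fixed point set is $Fix(T)$, and its residual at $x$ is $\|x-Tx\|$. Given nonexpansive mappings $T_1,T_2,\dots$, we look for a point of

$$\Gamma=\bigcap_i Fix(T_i).\tag{1.1}$$

Under the usual hypotheses, equilibrium problems [6] and general systems of variational inequalities [5] are fixed point problems for nonexpansive mappings. Hence (1.1) includes the search for their common solutions.

In 2015, Xu et al. [18] (for $t_n=1/2$) and Ke and Ma [8] proved strong convergence of the viscosity implicit rule

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T\big(t_nx_n+(1-t_n)x_{n+1}\big),$$

where $f$ is a contraction. Yazdi and Hashemi Sababe [19] treated common solutions by the scheme

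$$\begin{cases}y_n=GQ_{r_n}\big(t_nx_n+(1-t_n)y_n\big),\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_ny_n.\end{cases}\tag{1.2}$$

Here $Q_r$ is an equilibrium resolvent, and $G=P_C(I-\nu A)P_C(I-\mu B)$ describes the system of variational inequalities. They proved strong convergence, reported a gain in speed in a numerical example, and argued that using fewer projections improves the rate. Recently, Sulaver [16] allowed $t_n\to0$ in the $W$-mapping version of (1.2) and obtained rates under an error bound. These results leave open how much implicit steps can improve the accuracy of a common solution, and how they should be distributed among the mappings.

For one mapping, the optimal residual after $n$ evaluations is $2R/(n+1)$, where $R$ bounds the initial distance to a fixed point [9, 11, 15]. Higher derivatives do not improve this order [7]. For several operators, optimal bounds are known for sums of convex functions [2, 17], and for sums of monotone operators under explicit evaluations [21]. They do not settle (1.1), because $I-T_i$ need not be a gradient and each residual must be small separately.

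In this paper, we answer the question for deterministic methods in infinite dimensions, counting each implicit solve as one step.

- Theorem 3.1 covers every prescribed schedule for $m$ mappings, with a separate tolerance for each mapping. Its upper and lower bounds differ by a factor depending only on $m$.
- Corollary 3.2 shows that, at accuracy $\varepsilon$, a step with parameter $t$ is worth about $\min\{1/t,R/\varepsilon\}$ explicit steps. The lower bound here permits adaptive choices of mappings and parameters.
- Theorem 4.1 gives a strongly convergent viscosity method of optimal order for countable families.
- Corollary 4.2 shows that no choice of parameters makes the worst-case residual of (1.2) smaller than order $R/\sqrt n$.

To our knowledge, no such characterization was known, even for two mappings and constant $t$.

The lower bound uses a resisting oracle in the sense of [14]. Our oracle keeps a disagreement hidden in one mapping and moves it to another mapping when a strong step would expose it. Its cost is that of a metrical task system [4]. The upper bound turns the optimal cost into a clock for a multirate version of Peaceman–Rachford splitting [12]. Exchanging reflected quantities to tolerate delays is an idea from control theory [1]. Saving outer steps through local steps is the idea of sliding [10] and ProxSkip [13, 20].

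## 2. Preliminaries

We identify an operator with its graph and write $J_M=(I+M)^{-1}$.

**Lemma 2.1** ([3]). *Every monotone subset of $H\times H$ has a maximal monotone extension. A monotone operator $M$ is maximal if and only if $I+M$ is onto. In that case $J_{\lambda M}$, $I-J_{\lambda M}$ and $2J_{\lambda M}-I$ are nonexpansive on $H$ for all $\lambda>0$. Moreover, $M+\ell$ is then maximal monotone for every continuous monotone $\ell:H\to H$.*

**Lemma 2.2** ([3]). *If $T:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Definition 2.1.** Let $T:H\to H$ be nonexpansive and $\lambda\ge1$. A *step of strength $\lambda$* on $T$ at $x$ returns $(u,Tu)$, where

$$u=tx+(1-t)Tu,\qquad t=\frac2{1+\lambda}.$$

Strength $1$ is an explicit evaluation, and strength $3$ is the implicit midpoint step.

**Lemma 2.3.** *The formula*

$$M_T=\Big\{\Big(\frac{u+Tu}2,\frac{u-Tu}2\Big):u\in H\Big\}$$

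*gives a bijection between nonexpansive mappings of $H$ and maximal monotone operators, with inverse $T=2J_M-I$. The zeros of $M_T$ are the fixed points of $T$. A step of strength $\lambda$ at $x$ is equivalent to finding the unique $(z,a)\in M_T$ with $z+\lambda a=x$.*

*Proof.* Write $u=z+a$ and $Tu=z-a$. The first assertions follow from Lemma 2.1 and

$$4\langle a-a',z-z'\rangle=\|u-u'\|^2-\|Tu-Tu'\|^2.$$

The equation of the step becomes $tz+(2-t)a=tx$. □

**Definition 2.2.** Fix $x_0\in H$ and $R>0$. An *instance* consists of nonexpansive mappings $T_1,\dots,T_m:H\to H$ with a common fixed point $p$ satisfying $\|x_0-p\|\le R$.

A *method* performs finitely many steps and returns a point. All its choices are arbitrary deterministic functions of the answers received so far.

A *schedule* is a list $(i_k,\lambda_k)_{k=1}^n$ with $n\ge1$, $1\le i_k\le m$ and $1\le\lambda_k<\infty$. A method *follows* it if step $k$ is made on $T_{i_k}$ with strength at most $\lambda_k$. For a set $K$ of times, put

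$$S_i(K)=\sum_{k\in K,\ i_k=i}\lambda_k.$$

**Definition 2.3.** Let $0<\varepsilon_1\le\dots\le\varepsilon_m\le R$, and put $\hat\varepsilon_i=\max\{\varepsilon_i,\varepsilon_2\}$ and $\rho_i=\hat\varepsilon_i/\varepsilon_i$. The *value* of a schedule is

$$V=\min\sum_l\varepsilon_{j_l}\big(R+\hat\varepsilon_{j_l}S_{j_l}(K_l)\big).\tag{2.1}$$

The minimum is over all partitions of $\{1,\dots,n\}$ into intervals $K_l$ and all labels $j_l\in\{1,\dots,m\}$.

Thus $V$ is the least cost of a path through the indices. The path pays $R\varepsilon_j$ whenever it enters $j$, including at the start. While at $j$, it pays $\varepsilon_j\hat\varepsilon_j\lambda$ for each step of strength $\lambda$ on $T_j$.

## 3. Main Results

**Theorem 3.1.** *Let $m\ge2$ and $0<\varepsilon_1\le\dots\le\varepsilon_m\le R$, and consider a schedule of value $V$.*

*(i) Suppose $V\le R^2$ and $\dim H=\infty$. For every method following the schedule, there is an instance on which its output $x$ satisfies*

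$$\|x-T_ix\|\ge\frac{\varepsilon_i}{6m}\quad\text{for some }i.$$

*(ii) Suppose $V\ge R^2$. There is a method following the schedule whose output $x$ satisfies, on every instance,*

$$\|x-T_ix\|\le1200\sqrt m\,\varepsilon_i\quad\text{for all }i.$$

The proof rests on three lemmas. The first allows the path to be chosen during the run.

**Lemma 3.1.** *Let $\dim H=\infty$, and consider any method, possibly with an adaptive schedule. Suppose a rule selects a path, choosing its position for each step after seeing the index and strength of that step. Suppose that in every run the path costs at most $R^2$ and visits at most $m'$ indices. Then, on some instance, the output $X$ satisfies $\|X-T_iX\|\ge\varepsilon_i/(6m')$ for some $i$.*

*Proof.* The hypothesis is unchanged if $R$ and all $\varepsilon_i$ are divided by $3$. It therefore suffices to obtain the bound $\varepsilon_i/(2m')$ with a common fixed point within distance $3R$.

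Translate so that $x_0=0$. Write $H=E\oplus F$, where $F$ has an orthonormal basis $e_1,\dots,e_m$, and put $\sigma_i=\varepsilon_i\hat\varepsilon_i$.

We maintain a point $c\in E$, affine functions $\theta_i:E\to\mathbb R$ with gradients $g_i$, and finite sets $D_i\subset E\times E$. When the path is at $j$, we require

$$\sum_i\theta_i\equiv1,\qquad\theta_j(c)=1,\qquad\theta_i(c)=0\quad(i\ne j).\tag{3.1}$$

For all $(z,a),(z',a')\in D_i$, we also require

$$\langle a-a',z-z'\rangle\ge\sigma_i\big(\theta_i(z)-\theta_i(z')\big)^2,\qquad\langle a,z-c\rangle\ge\sigma_i\theta_i(z)^2.\tag{3.2}$$

Initially $c=0$, the $\theta_i$ are constant, and the $D_i$ are empty. Call a unit vector $d\in E$ *fresh* if it is orthogonal to $c$, to all $g_i$, to all vectors occurring in the $D_i$, and to the current query.

**Step 1. Moving the path.** When the path moves from $j$ to $j'\ne j$, take a fresh $d$ and put $\delta=\sqrt{R(\varepsilon_j+\varepsilon_{j'})}$. Replace $c$, $\theta_j$ and $\theta_{j'}$ by

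$$c+\delta d,\qquad\theta_j-\langle d,\cdot\rangle/\delta,\qquad\theta_{j'}+\langle d,\cdot\rangle/\delta.$$

This preserves (3.1), (3.2), and the values of all $\theta_i$ at the recorded points.

The sum of $\delta^2$ over all moves is at most twice the total entry cost, hence at most $2R^2$. A move involving $i$ has $\delta^2\ge R\hat\varepsilon_i$. Consequently, at all times,

$$\hat\varepsilon_i^2\|g_i\|^2=\sum_{\text{moves involving }i}\frac{\hat\varepsilon_i^2}{\delta^2}\le\sum_{\text{moves}}\frac{\delta^2}{R^2}\le2.\tag{3.3}$$

**Step 2. Answering a query.** Consider a step of strength $\lambda$ on $T_i$ at $x+\xi\in E\oplus F$. Put $\eta=\theta_i(c)\in\{0,1\}$ and

$$\ell(z)=\sigma_i(\theta_i(z)+\eta)g_i.$$

This mapping is affine and monotone, and $\langle\ell(z),z-c\rangle=\sigma_i(\theta_i(z)^2-\eta^2)$. In terms of $b=a-\ell(z)$, condition (3.2) for $D_i$ reads

$$\langle b-b',z-z'\rangle\ge0,\qquad\langle b,z-c\rangle\ge\sigma_i\eta^2.\tag{3.4}$$

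Take a fresh $d$ and set

$$\delta=2\eta\sqrt{\lambda\sigma_i},\qquad z_*=c+\frac\delta2d,\qquad b_*=-\frac\delta{2\lambda}d.$$

For all $z,b\in E$,

$$\langle b-b_*,z-z_*\rangle=\langle b,z-c-\delta d\rangle+\frac\delta{2\lambda}\langle d,z+\lambda b\rangle-\sigma_i\eta^2.\tag{3.5}$$

By (3.4), this is nonnegative for the recorded pairs $(z,b)$. Hence these pairs and $(z_*,b_*)$ lie in a maximal monotone operator $\mathcal B$ on $E$.

By Lemma 2.1, there is $(z,b)\in\mathcal B$ with $z+\lambda(b+\ell(z))=x$. Since $z+\lambda b$ is orthogonal to $d$, (3.5) gives

$$\langle b,z-c-\delta d\rangle\ge\sigma_i\eta^2.$$

Add $(z,a)$ to $D_i$, where $a=b+\ell(z)$, and replace $c$ by $c+\delta d$. Conditions (3.1) and (3.2) remain true for every index. Finally, solve the linear system

$$v+\lambda w=\xi,\qquad w=\frac4{\rho_i}\big(v-\hat\varepsilon_i\theta_i(z)e_i\big)\tag{3.6}$$

for $v,w\in F$. Answer the query with the pair $(z+v,a+w)$, as in Lemma 2.3.

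After the method returns $X$, answer one further query of strength $1$ at $X$ for every index, without moving the path.

**Step 3. The answers come from an instance.** Each answer increases $\|c\|^2$ by $4\lambda\sigma_i\eta^2$. The moves and the method's steps together contribute at most four times the cost of the path. The final queries contribute at most $4R^2$. Thus $\|c\|^2\le8R^2$.

Since $\langle v-\zeta,v\rangle\ge-\|\zeta\|^2/4$ for all $\zeta$, any two answers for index $i$ satisfy

$$\langle w-w',v-v'\rangle\ge-\sigma_i\big(\theta_i(z)-\theta_i(z')\big)^2,\qquad\langle w,v\rangle\ge-\sigma_i\theta_i(z)^2.$$

By (3.2), the answers for index $i$ and the pair $(c,0)$ form a monotone subset of $H\times H$. Lemmas 2.1 and 2.3 provide a nonexpansive $T_i$ that fixes $c$ and gives exactly these answers. The method is deterministic, so it returns $X$ on these mappings.

**Step 4. The residuals.** Write $X=x+\xi$, and let $(z+v,a+w)$ be the final answer for index $i$. Then $x=z+a$ and $\|X-T_iX\|=2\|a+w\|$. By (3.6) and (3.3),

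$$\|\xi-\hat\varepsilon_i\theta_i(x)e_i\|\le\Big(1+\frac{\rho_i}4\Big)\|w\|+\sqrt2\,\|a\|\le\rho_i\|X-T_iX\|.$$

Put $s=\max_i\|X-T_iX\|/\varepsilon_i$, so that the right side is at most $s\hat\varepsilon_i$. Given $i$, choose $j\in\{1,2\}\setminus\{i\}$. Since $e_i\perp e_j$ and $\hat\varepsilon_j\le\hat\varepsilon_i$,

$$\hat\varepsilon_i|\theta_i(x)|\le\|\hat\varepsilon_i\theta_i(x)e_i-\hat\varepsilon_j\theta_j(x)e_j\|\le2s\hat\varepsilon_i.$$

At most $m'$ of the functions $\theta_i$ are nonzero, and their sum is $1$. Hence $s\ge1/(2m')$. □

We next describe the algorithm behind the upper bound. Let $M_1,\dots,M_m$ be maximal monotone, let $\omega_i>0$ have sum $1$, and let $N_i$ be positive integers. Step $k$ evaluates a resolvent of $M_{i_k}$ with parameter $\mu_k\in(0,N_{i_k}]$.

Let $n(\tau)$, $0\le\tau\le1$, be a nondecreasing integer-valued function, called the *clock*. It defines the blocks

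$$K_{i,l}=\{k:\ i_k=i,\ \ n(l/N_i)<k\le n((l+1)/N_i)\},\qquad0\le l<N_i.$$

Assume that

$$\sum_{k\in K_{i,l}}\mu_k\ge N_i\quad\text{for all }i,l,\tag{3.7}$$

and choose $\gamma_k\in(0,\mu_k]$ with $\sum_{k\in K_{i,l}}\gamma_k=N_i$.

**Algorithm 3.1.** Set $y_{i,0}=q_{i,0}=b_{i,0}=x_0$. In block $K_{i,l}$, start from $y=y_{i,l}$ and perform, for each $k\in K_{i,l}$,

$$\begin{cases}z_k=J_{\mu_kM_i}\Big(y+\dfrac{\mu_k}{N_i}(q_{i,l}-y)\Big),\\[2mm] y\leftarrow y+\gamma_k\Big(\dfrac1{\mu_k}-\dfrac1{N_i}\Big)(z_k-y).\end{cases}\tag{3.8}$$

At the end of the block, put $y_{i,l+1}=y$ and

$$b_{i,l+1}=\frac2{N_i}\sum_{k\in K_{i,l}}\gamma_kz_k-q_{i,l},\qquad q_{i,l+1}=2N_i\int_{l/N_i}^{(l+1)/N_i}x(\tau)\,d\tau-b_{i,l}.\tag{3.9}$$

Here the piecewise constant function $x(\tau)$ is defined by

$$\sum_i\omega_iN_i\big(b_{i,\lfloor N_i\tau\rfloor}-x(\tau)\big)=0.\tag{3.10}$$

Return $\bar x=\int_0^1x(\tau)\,d\tau$.

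The point $x(\tau)$ depends only on the steps up to $n(\tau)$. So the algorithm can be executed in the prescribed order.

**Lemma 3.2.** *Suppose (3.7) holds and the $M_i$ have a common zero $p$ with $\|x_0-p\|\le R$. Then $\|\bar x-p\|\le4R$ and*

$$\sum_i\omega_iN_i^2\|\bar x-J_{M_i}\bar x\|^2\le100R^2.$$

*Proof.* Translate so that $p=0$.

**Step 1. An energy inequality.** Let $a_k\in M_iz_k$ be the element supplied by the resolvent in (3.8), and let $y^+$ be the updated value of $y$. Then

$$\gamma_ka_k=y-y^++\frac{\gamma_k}{N_i}(q_{i,l}-z_k).\tag{3.11}$$

Fix $v\in H$. Since $y^+$ lies on the segment $[y,z_k]$,

$$2\langle y-y^+,z_k-v\rangle\le\|y-v\|^2-\|y^+-v\|^2.$$

Also, $4\langle q-z,z-v\rangle=\|q-v\|^2-\|2z-q-v\|^2$ for all $q,z$. Summing over the block and using convexity gives

$$4\sum_{K_{i,l}}\gamma_k\langle a_k,z_k-v\rangle\le2\|y_{i,l}-v\|^2-2\|y_{i,l+1}-v\|^2+\|q_{i,l}-v\|^2-\|b_{i,l+1}-v\|^2.$$

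For $l=\lfloor N_i\tau\rfloor$, put

$$\psi_i(\tau)=\|b_{i,l}-v\|^2-\|2x(\tau)-b_{i,l}-v\|^2=4\langle b_{i,l}-x(\tau),x(\tau)-v\rangle.$$

By (3.10), $\Psi:=\sum_i\omega_iN_i\psi_i=0$. Convexity and (3.9) give

$$N_i\int_{l/N_i}^{(l+1)/N_i}\psi_i\le\|b_{i,l}-v\|^2-\|q_{i,l+1}-v\|^2.$$

With $\mathcal E_{i,l}=2\|y_{i,l}-v\|^2+\|q_{i,l}-v\|^2+\|b_{i,l}-v\|^2$, we obtain

$$4\sum_{K_{i,l}}\gamma_k\langle a_k,z_k-v\rangle+N_i\int_{l/N_i}^{(l+1)/N_i}\psi_i\le\mathcal E_{i,l}-\mathcal E_{i,l+1}.\tag{3.12}$$

Writing $K_i=\bigcup_lK_{i,l}$ and summing, we find

$$\sum_i\omega_i\sum_{K_i}\gamma_k\langle a_k,z_k-v\rangle+\frac14\int_0^1\Psi\le\|x_0-v\|^2.\tag{3.13}$$

**Step 2. Bounds on the states.** Take $v=0$, so that $\langle a_k,z_k-v\rangle\ge0$. Fix $\tau$ and put $l_i=\lfloor N_i\tau\rfloor$. Sum (3.12) over $l<l_i$, and use

$$N_i\int_{l_i/N_i}^\tau\psi_i\le(N_i\tau-l_i)\|b_{i,l_i}\|^2.$$

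This gives

$$\sum_i\omega_i\big(\mathcal E_{i,l_i}-(N_i\tau-l_i)\|b_{i,l_i}\|^2\big)\le4\|x_0\|^2-\int_0^\tau\Psi\le4R^2.\tag{3.14}$$

For a tuple $\zeta=(\zeta_i)$, write $|\zeta|^2=\sum_i\omega_i\|\zeta_i\|^2$. Let $y_i^*,q_i^*,b_i^*$ be the states at $l=N_i$. Let $\bar q_i,\bar b_i$ be the means of $q_{i,l},b_{i,l}$ over $0\le l<N_i$. Taking $\tau=1$ in (3.14) yields

$$|y^*|\le\tfrac32R,\qquad|q^*|\le2R,\qquad|b^*|\le2R.$$

Integrating (3.14) over $\tau$ yields $|\bar q|^2+\frac12|\bar b|^2\le4R^2$. Hence $|\bar q|+|\bar b|\le\frac72R$.

By (3.9), for every $i$,

$$\bar x=\frac{\bar q_i+\bar b_i}2+\frac{q_i^*-x_0}{2N_i}.$$

Therefore $\|\bar x\|\le\frac{13}4R$ and $\|\bar x-x_0\|^2\le19R^2$. Moreover, (3.9) and (3.11) give

$$g_i:=\frac1{N_i}\sum_{K_i}\gamma_k(a_k-z_k+\bar x)=\frac{x_0-y_i^*}{N_i}+\frac{\bar q_i-\bar b_i}2+\frac{x_0-b_i^*}{2N_i}+\frac{q_i^*-b_i^*}2.$$

Thus $|g|\le(\frac52+\frac74+\frac32+2)R\le8R$.

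**Step 3. The residuals.** Put $r_i=\bar x-J_{M_i}\bar x$, so that $r_i\in M_i(\bar x-r_i)$. For $k\in K_i$, monotonicity gives $\langle a_k-r_i,z_k-\bar x+r_i\rangle\ge0$. Since $\sum_{K_i}\gamma_k=N_i^2$,

$$N_i^2\|r_i\|^2\le\sum_{K_i}\gamma_k\langle a_k,z_k-\bar x\rangle+N_i\langle r_i,g_i\rangle.$$

Let $P^2=\sum_i\omega_iN_i^2\|r_i\|^2$. Using (3.13) with $v=\bar x$, we get

$$P^2\le19R^2+8RP.\tag{3.15}$$

Hence $P\le10R$. □

The last lemma is needed when $\varepsilon_1$ is much smaller than $\varepsilon_2$. It uses a variable-step form of the accelerated iteration in [9, 11].

**Lemma 3.3.** *Let $T:H\to H$ be nonexpansive, $x\in H$, $\rho\ge1$ and $r=\|x-J_{\rho M_T}x\|$. Suppose steps on $T$ are available with permitted strengths $\lambda_k$ satisfying $\sum_k\lambda_k\ge\rho$. Then one can compute $u$ with*

$$\|u-x\|\le5r,\qquad\|u-Tu\|\le6r/\rho.$$

*Proof.* Translate so that $x=0$. The operator $\mathcal B=M_T+I/\rho$ has the zero $y=J_{\rho M_T}0$, and $\|y\|=r$. We first find $(z,d)\in\mathcal B$ with $\|d\|\le r/\rho$.

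If some $\lambda_k\ge\rho$, one step gives $(y,0)$. Otherwise, step $k$ evaluates the resolvent of $\mathcal B$ with parameter $\mu_k=\lambda_k/(1-\lambda_k/\rho)\ge\lambda_k$. Put $\Lambda_k=\sum_{j\le k}\mu_j$, $s_k=\Lambda_{k-1}/\Lambda_k$ and $z_0=d_0=0$. Compute $(z_k,d_k)\in\mathcal B$ from

$$z_k+\mu_kd_k=s_k(z_{k-1}-\mu_kd_{k-1}).$$

Let $\Phi_k=\langle d_k,z_k\rangle+\Lambda_k\|d_k\|^2$. Taking the inner product of the recursion with $d_k-s_kd_{k-1}$ gives

$$(1-s_k)(\Phi_k-s_k\Phi_{k-1})=-s_k\langle d_k-d_{k-1},z_k-z_{k-1}\rangle.$$

Since $s_1=0$, monotonicity and induction give $\Phi_k\le0$. Hence

$$\Lambda_k\|d_k\|^2\le-\langle d_k,z_k\rangle\le-\langle d_k,y\rangle\le r\|d_k\|,$$

and the last pair has the required property.

Strong monotonicity now gives $\|z-y\|\le\rho\|d\|\le r$, so $\|z\|\le2r$. The element $a=d-z/\rho\in M_Tz$ has norm at most $3r/\rho$. Take $u=z+a$, for which $u-Tu=2a$. □

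**Proof of Theorem 3.1**

Part (i) is Lemma 3.1 applied to a minimizing path in (2.1). We prove (ii) in three steps.

**Step 1. The case $\varepsilon_2>R/5$.** Let $S=S_1(\{1,\dots,n\})$. The path that stays at $1$ costs at least $R^2$, so $\varepsilon_1(1+S)\ge R$. If $S=0$, return $x_0$, whose residuals are at most $2R\le2\varepsilon_1$.

Otherwise apply Lemma 3.3 to $T_1$ with $x=x_0$ and $\rho=S$. Here $r\le R$, so $\|u-T_1u\|\le12\varepsilon_1$ and $\|u-p\|\le6R$. For $i\ge2$, it follows that $\|u-T_iu\|\le12R\le60\varepsilon_i$.

From now on assume $\varepsilon_2\le R/5$.

**Step 2. The value supplies a clock.** Let $V_k$ be the value of the first $k$ steps, with $V_0=0$. Appending one interval to a partition shows that

$$V_{k'}\le V_k+R\varepsilon_i+\varepsilon_i\hat\varepsilon_iS_i((k,k'])\qquad(k\le k',\ 1\le i\le m).\tag{3.16}$$

Choosing $i\in\{1,2\}\setminus\{i_{k+1}\}$ gives $V_{k+1}\le V_k+R\varepsilon_2$.

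For $0\le\tau\le2$, let $n(\tau)$ be the least $k$ with $V_k\ge\tau R^2/2$. Then $V_{n(\tau)}\le\tau R^2/2+R\varepsilon_2$. With $L_i=R/\hat\varepsilon_i$, inequality (3.16) yields

$$\frac1{\rho_i}S_i\big((n(\tau),n(\tau')]\big)\ge\frac{\tau'-\tau}2L_i^2-2L_i\qquad(\tau<\tau').\tag{3.17}$$

Let $\mathcal I=\{i:L_i\ge5\}$, a set containing $1$ and $2$. For $i\in\mathcal I$, put $N_i=\lfloor L_i/5\rfloor\ge L_i/10$. When $\tau'-\tau=1/N_i$, the right side of (3.17) is at least $L_i/2\ge N_i$.

**Step 3. The method.** Run Algorithm 3.1 for the indices in $\mathcal I$, using this clock on $[0,1]$ and

$$M_i=\rho_iM_{T_i},\qquad\omega_i=1/|\mathcal I|,\qquad\mu_k=\min\{\lambda_k/\rho_{i_k},N_{i_k}\}.$$

Steps on other indices are ignored. The strength used at step $k$ is $\rho_{i_k}\mu_k\in[1,\lambda_k]$, and (3.7) holds by Step 2. Lemma 3.2 gives

$$\|\bar x-J_{M_i}\bar x\|\le100\sqrt m\,\hat\varepsilon_i\qquad(i\in\mathcal I).$$

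For $i\notin\mathcal I$, we have $\|\bar x-T_i\bar x\|\le8R\le40\varepsilon_i$. Since $\rho_i=1$ for $i\ge2$, all $i\ge2$ satisfy $\|\bar x-T_i\bar x\|\le200\sqrt m\,\varepsilon_i$.

By (3.17) with $\tau=1$ and $\tau'=2$, the remaining steps on $T_1$ have total strength at least $\rho_1$. Lemma 3.3 therefore gives $u$ with

$$\|u-\bar x\|\le500\sqrt m\,\varepsilon_2,\qquad\|u-T_1u\|\le600\sqrt m\,\varepsilon_1.$$

Each $I-T_i$ is $2$-Lipschitz, so $u$ satisfies (ii). □

For equal tolerances the criterion takes a simple form. Define the *sweep number* of a schedule as the largest integer $h\ge0$ for which there are $h$ disjoint intervals $K$ with $\min_iS_i(K)\ge h$.

**Corollary 3.1.** *Let $m\ge2$ and $\dim H=\infty$. For every schedule with sweep number $h$,*

$$\frac{R}{18m(1+h)}\le\inf_{\text{methods}}\ \sup_{\text{instances}}\ \max_i\|x-T_ix\|\le\frac{40\sqrt m\,R}{1+h},$$

*where the methods follow the schedule and $x$ denotes the output.*

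*Proof.* If $h\ge1$, apply Lemma 3.2 with $M_i=M_{T_i}$, $\omega_i=1/m$, $N_i=h$ and $\mu_k=\min\{\lambda_k,h\}$. Take $n(0)=0$, and let $n(l/h)$ be the right endpoint of the $l$th interval. All residuals are then at most $20\sqrt mR/h$. If $h=0$, return $x_0$.

For the lower bound, successively remove shortest initial intervals in which every mapping has strength at least $h+1$. At most $h$ intervals are removed. Split off the last step of each. Together with the remainder, this gives at most $2h+1$ intervals, and in each of them some mapping has strength less than $h+1$. For $\varepsilon_i=R/(3(h+1))$, it follows that $V\le\frac89R^2$. Apply Theorem 3.1(i). □

**Corollary 3.2.** *Let $m\ge2$, and let $L\ge2$ be an integer.*

*(i) Let $\dim H=\infty$. Suppose a method chooses its mappings and strengths adaptively, subject to $\sum_k\min\{\lambda_k,L\}\le L^2/2$ in every run. On some instance, its output satisfies $\max_{i\le2}\|x-T_ix\|\ge R/(12L)$.*

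*(ii) Suppose that in round $r$ every mapping is allowed one step of strength up to $\lambda_r$, and that $\sum_r\min\{\lambda_r,L\}\ge2L^2$. Then some method guarantees $\max_i\|x-T_ix\|\le40\sqrt mR/L$.*

*Proof.* (i) Let $T_i=I$ for $i>2$, and apply Lemma 3.1 to two mappings with $\varepsilon_1=\varepsilon_2=R/L$. Move the path exactly when its current mapping is about to receive a step of strength greater than $L$. The initial entry costs $R^2/L$, and step $k$ adds at most $(R/L)^2\min\{\lambda_k,L\}$. The total is at most $R^2$.

(ii) Group the rounds greedily so that the sum of $\min\{\lambda_r,L\}$ in each group lies in $[L,2L)$. There are at least $L$ groups, so $h\ge L$. □

**Remark 3.1.** Successive substitution in a step of strength $\lambda$ has contraction factor $(\lambda-1)/(\lambda+1)$. It may therefore need order $\lambda$ evaluations merely to halve its error. By Corollary 3.2, implicit rules can improve the order of the worst-case work only when their equations can be solved more cheaply than this.

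## 4. Applications

We now add a viscosity term to Algorithm 3.1. For $k\ge1$, let $i_k$ be the integer $i$ such that $k\equiv2^{i-1}\pmod{2^i}$.

**Theorem 4.1.** *Let $T_1,T_2,\dots:H\to H$ be nonexpansive with $\Gamma\ne\emptyset$. Let $f:H\to H$ be a $\kappa$-contraction, let $x^*=P_\Gamma f(x^*)$, and let $0\le\alpha\le1$. Put*

$$\beta=\frac2{1-\kappa},\qquad D=\max\{\|x_0-x^*\|,\ \beta\|f(x^*)-x^*\|\}.$$

*There is a method whose $k$th step is made on $T_{i_k}$ with strength at most $k^\alpha$, and whose output $x_n$ after $n$ steps converges strongly to $x^*$. Moreover,*

$$\|x_n-T_ix_n\|\le C_\kappa\,2^{3i/2}D\,n^{-(1+\alpha)/2}\qquad(i,n\ge1),\tag{4.1}$$

*where $C_\kappa$ depends only on $\kappa$. Computations involving only $f$ are not counted as steps.*

*Proof.* For $s=1,2,4,\dots$, use the steps $s<k\le2s$ for one run of Algorithm 3.1, started at the previous output. Take $M_i=M_{T_i}$ and

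$$n(\tau)=s+\lfloor\tau s\rfloor,\qquad N_i=\lfloor2^{-i-1}s^{(1+\alpha)/2}\rfloor,\qquad\mu_k=\min\{k^\alpha,N_{i_k}\}.$$

Use only the indices with $N_i\ge1$, with weights proportional to $2^{-i}$. If there are none, keep the previous output.

Each block of $T_i$ contains at least $\lfloor s/(2^iN_i)\rfloor\ge s^{(1-\alpha)/2}$ steps. Hence (3.7) holds. Replace (3.10) by

$$\sum_i\omega_iN_i\big(b_{i,\lfloor N_i\tau\rfloor}-x(\tau)\big)=\beta\big(x(\tau)-f(x(\tau))\big),$$

which has a unique solution by the contraction principle. In the proof of Lemma 3.2, this changes only $\Psi$. We now have

$$\begin{aligned}\Psi(\tau)&=4\beta\langle x(\tau)-f(x(\tau)),x(\tau)-v\rangle\\&\ge8\|x(\tau)-v\|^2+4\beta\langle v-f(v),x(\tau)-v\rangle\\&\ge-\tfrac12\beta^2\|v-f(v)\|^2.\end{aligned}\tag{4.2}$$

Let $x'$ be the starting point of a run and $\bar x$ its output. From (3.13) with $v=x^*$, (4.2) and convexity,

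$$\|\bar x-x^*\|^2\le\tfrac12\|x'-x^*\|^2+\tfrac\beta2\langle f(x^*)-x^*,\bar x-x^*\rangle.\tag{4.3}$$

By induction, all outputs lie within distance $D$ of $x^*$.

By (4.2), inequality (3.14) remains valid with $p=x^*$ and $R=2D$. The right side of (3.15) acquires the additional term

$$\tfrac18\beta^2\|\bar x-f(\bar x)\|^2\le\tfrac18(1+2\beta)^2D^2.$$

Thus $P\le C'_\kappa D$. When $N_i\ge1$, we have $\omega_i\ge2^{-i}$ and $N_i\ge2^{-i-2}s^{(1+\alpha)/2}$. For $n\ge2$, the last completed run has $s>n/4$, and (4.1) follows. When $N_i=0$ or $n=1$, the bound $\|x_n-T_ix_n\|\le2D$ suffices.

By (4.1) and Lemma 2.2, every weak cluster point of the outputs lies in $\Gamma$. Since $x^*=P_\Gamma f(x^*)$, the last term of (4.3) has nonpositive upper limit as $s\to\infty$. Taking upper limits in (4.3) gives $x_n\to x^*$. □

**Remark 4.1.** In infinite dimensions, the exponent in (4.1) is optimal in the worst case over instances for each $n$. To see this, take $f\equiv x_0$, so that $D\le2R$, and apply Corollary 3.2(i) with $L=\lceil2n^{(1+\alpha)/2}\rceil$. The choice $L=2n$ shows that no strengths give a better order than $1/n$.

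We return to the setting of [19]. Let $C$ be nonempty, closed and convex. Let $\phi:C\times C\to\mathbb R$ be monotone, zero on the diagonal, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. By [6], the condition

$$\phi(Q_rx,y)+\tfrac1r\langle y-Q_rx,Q_rx-x\rangle\ge0\qquad(y\in C)$$

defines a firmly nonexpansive mapping $Q_r:H\to C$. Its fixed points form the equilibrium set $EP(\phi)$.

**Corollary 4.1.** *Let $G,T_1,T_2,\dots$ be nonexpansive self-mappings of $C$, let $f$ be a contraction of $C$, and suppose*

$$\Gamma=EP(\phi)\cap Fix(G)\cap\bigcap_iFix(T_i)\ne\emptyset.$$

*Apply Theorem 4.1 to the family $2Q_1-I,\ GP_C,\ T_1P_C,\ T_2P_C,\dots$ and the contraction $fP_C$. Then $P_Cx_n$ converges strongly to $x^*=P_\Gamma f(x^*)$. Its residual for each of $Q_1,G,T_1,T_2,\dots$ is $O(n^{-(1+\alpha)/2})$.*

*Proof.* The new family has common fixed point set $\Gamma$. For any self-mapping $T$ of $C$, we have $\|P_Cx-TP_Cx\|\le\|x-TP_Cx\|$. Since $I-Q_1$ is nonexpansive and $Q_1x\in C$, we also have $\|P_Cx-Q_1P_Cx\|\le2\|x-Q_1x\|$. □

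No condition on $T_{i+1}-T_i$ is needed. A step of strength $\lambda$ on $2Q_1-I$ is one evaluation of $Q_\lambda$.

**Corollary 4.2.** *Let $C=H$ be infinite-dimensional and $\phi=0$. Fix $n\ge1$, $x_0$, a contraction $f$, and any parameter sequences in (1.2) with $t_k\in(0,1]$. There are a nonexpansive $T$ and a mapping $G$ of the form allowed in [19], with a common fixed point within distance $R$ of $x_0$, such that (1.2) with $T_k\equiv T$ satisfies*

$$\max\{\|x_n-Gx_n\|,\|x_n-Tx_n\|\}\ge\frac R{24\sqrt n}.$$

*Proof.* For nonexpansive $U$, the operator $A=I-U$ is $\frac12$-inverse strongly monotone. With $\nu=\frac12$ and $B=0$, we get $G=(I+U)/2$. Each iteration of (1.2) then uses one step on $U$, with parameter $2t_k/(1+t_k)$, and one explicit evaluation of $T$.

Let both tolerances equal $\varepsilon=R/(2\sqrt n)$. The path that stays at $T$ costs $\varepsilon(R+\varepsilon n)\le R^2$. Apply Lemma 3.1 with $m'=1$, and use $I-G=(I-U)/2$. □

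**Remark 4.2.** For $T_2=2P_C-I$, a step of any strength is a single projection. Hence, for a nonexpansive $T_1$, Lemma 3.2 makes both $\|x-T_1x\|$ and $\operatorname{dist}(x,C)$ at most a constant times $R/h$. It uses $h^2$ evaluations of $T_1$ and only $h$ projections. This quantifies the saving of projections sought in [19].

## 5. Numerical Examples

**Example 5.1.** Let $m=2$, with $10^4$ steps on each mapping. Table 5.1 lists sweep numbers calculated from the definition. By Corollary 3.1, the optimal residual in infinite dimensions is within absolute constant factors of $R/(1+h)$.

Table 5.1: Sweep numbers of seven schedules.

| Order of the steps | Strength on $T_1$ | Strength on $T_2$ | $h$ |
|---|---|---|---|
| alternating | 1 | 1 | 100 |
| alternating runs of 100 | 1 | 1 | 100 |
| alternating | 3 | 3 | 172 |
| alternating | 100 | 100 | 1000 |
| alternating | $\ge10^4$ | $\ge10^4$ | 10000 |
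| alternating | arbitrary | 1 | 100 |
| all of $T_1$, then all of $T_2$ | arbitrary | arbitrary | 1 |

The sixth row shows that a single mapping treated explicitly cancels the benefit of implicit steps on the other.

**Example 5.2.** Alternate $N$ explicit steps on each of two mappings. Every labelled interval $K$ in (2.1) costs at least $\varepsilon_1\varepsilon_2|K|/2$. Therefore

$$\varepsilon_1\varepsilon_2N\le V\le R\varepsilon_1+\varepsilon_1\varepsilon_2N.$$

By Theorem 3.1, the threshold for tolerances $\varepsilon_1\le\varepsilon_2\le R$ is $\varepsilon_1\varepsilon_2\asymp R^2/N$. Either residual can be improved beyond order $R/\sqrt N$ only by weakening the guarantee for the other.

## 6. Conclusions

For a fixed number of nonexpansive mappings in an infinite-dimensional Hilbert space, the shortest path value (2.1) determines the order of accuracy available to deterministic methods along any schedule. With $n$ rounds of constant strength $\lambda$, this order is $R/\min\{n,\sqrt{n\lambda}\}$. Bounded strengths, including the midpoint rule, affect only constants. Growing strengths on all mappings raise the exponent from $1/2$ to at most $1$, and these exponents are compatible with strong convergence to the viscosity solution.

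We have not determined the best dependence on $m$, or on $i$ in (4.1). The lower bounds are proved only for deterministic methods.
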